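# Embedded Algorithms and the Universality of Pseudocost Branching in Mixed 0–1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet, Hansen, Jaumard, and Savard proposed to order optimization algorithms by embedding. We ask whether this order has a greatest element, and show that it does once a polynomial change in the number of subproblems is allowed. Plain branch-and-bound for mixed 0–1 programming, with pseudocost branching and best-bound search, simulates every deterministic algorithm that generates at most exponentially many subproblems, each in polynomial time. With depth-first search, it simulates all those which work in polynomial space, including the bilevel algorithm of Hansen, Jaumard, and Savard. It is not embedded in that algorithm through any polynomial-time mapping, unless PSPACE equals the polynomial hierarchy. Deciding whether the tree has at least a given number of nodes is PSPACE-complete for depth-first search and EXP-complete for best-bound search. In the latter case, without any complexity assumption, no deterministic polynomial-time algorithm estimates even the logarithm of the tree size within a constant factor.

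**Key Words.** Embedded algorithms, mixed 0–1 programming, bilevel programming, pseudocosts, tree-size estimation.

## 1. Introduction

Polynomial reductions compare problems, but say little about the algorithms that solve them. To compare the algorithms, Audet, Hansen, Jaumard, and Savard (Ref. 1) call one of them *embedded* in another if a mapping between instances carries the subproblems generated by the first, one by one, onto those generated by the second. They prove that the Beale–Small algorithm AL(MIP) for mixed 0–1 programming (Ref. 2) is embedded in the Hansen–Jaumard–Savard algorithm AL(BLP) for linear bilevel programming (Ref. 3). They also match several branching rules on the two sides, and observe that embedding defines a preorder.

Two questions arise. Does this preorder have a greatest element? And are the other classical algorithms for mixed 0–1 programming also contained in AL(BLP)? Both answers come from a rule which is absent from the list in Ref. 1. Pseudocost branching, due to Bénichou et al. (Ref. 4), judges a variable by its average past effect on the bound. It underlies the rules in common use (Refs. 5–6). Unlike penalties, pseudocosts carry information from one part of the tree to another.

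Disser and Skutella (Ref. 7), Adler et al. (Ref. 8), and Fearnley and Savani (Ref. 9) show that the path of the simplex method can encode NP-hard and PSPACE-hard problems. We borrow from Ref. 9 the plan of driving a circuit with a clock. For branch-and-bound, the closest results concern the estimation of tree size, a subject which goes back to Knuth (Ref. 10). Hendel et al. (Ref. 11) rule out estimates within a factor of 2, unless P = NP. Gläser and Pfetsch (Ref. 12) obtain #P-hardness and conditional exponential inapproximability for smallest trees, with similar results for rules such as most-infeasible branching. Anderson et al. (Ref. 13) prove PP-hardness in an abstract model with fixed gains. To our knowledge, no unconditional hardness result has been published for this estimation problem.

Our main result is that pseudocost branch-and-bound can be programmed. The pseudocosts serve as counters and, under best-bound search, the list of open nodes serves as an exponentially large memory. A Turing machine with an exponential time bound, which halts after $T$ steps on a given input, is converted in polynomial time into a mixed 0–1 program whose tree has between $T$ and roughly $T^2$ nodes. The statements of the abstract follow from this construction and from an upper bound on the difficulty of predicting AL(BLP). They concern the textbook algorithm, without cuts, presolve, or primal heuristics. They hold for any monotone score function, initialization rule, and reliability threshold.

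Section 2 states the algorithm and introduces counter programs. Section 3 reformulates Turing machines as counter programs, and these as mixed 0–1 programs. Section 4 derives the results on embedding and on tree size.

## 2. Formulations

**2.1. Mixed 0–1 Programming with Pseudocosts.** We consider

$$
\text{(MIP)}\qquad \min_{x,u}\ c^tx+e^tu,\quad \text{s.t.}\quad Gx+Eu\le b,\quad x\ge0,\quad u\in\{0,1\}^{n_u},
$$

with rational data and a bounded relaxed feasible region. A *node*, or subproblem, is obtained by fixing some of the $u_j$. Its *value* and its *solution* are those of its continuous relaxation, solved by any fixed polynomial-time method.

Suppose that a node of value $z$ is split on a variable $u_j$ with fractional value $f$, and that the children $u_j=0$ and $u_j=1$ have values $z^0$ and $z^1$. The differences $z^0-z$ and $z^1-z$ are the *gains*. The numbers $(z^0-z)/f$ and $(z^1-z)/(1-f)$ are recorded when finite, rounded to a fixed number of binary places. The means of these records are the pseudocosts $\psi_j^0$ and $\psi_j^1$.

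The *score* of $u_j$ at a node where it equals $f$ is $S(f\psi_j^0,(1-f)\psi_j^1)$. Here, $S$ is any polynomial-time function such that

$$
S(p,q)>S(p',q'),\qquad\text{whenever } p>p'>0 \text{ and } q>q'>0 .
$$

The product and the convex combinations of minimum and maximum qualify.

A threshold $\eta\ge1$ is fixed. A variable with fewer than $\eta$ records in some direction is scored by an arbitrary polynomial-time *initialization rule*. This may be strong branching with recorded outcomes, as in reliability branching (Ref. 6). Ties are broken by arbitrary polynomial-time rules. These rules may consult the instance, the nodes concerned, and the sums and numbers of records.

**Algorithm PC.**

Step a. Initialization. Solve the root and place it in the list of open nodes. Set $z_{\rm opt}=+\infty$.

Step b. Selection. If the list is empty, stop. Otherwise, remove a node from it.

Step c. Optimality Test. If the value of the node is at least $z_{\rm opt}$, go to Step b.

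Step d. Resolution Test. If its solution has $u$ integral, update the incumbent and $z_{\rm opt}$, and go to Step b.

Step e. Choice of a Variable. If only one variable is fractional, choose it. Otherwise, choose a fractional variable of largest score.

Step f. Branching. Generate and solve both children, update the records, add the children to the list, and go to Step b.

We write PCD when Step b is depth-first, with the child $u_j=0$ explored first. We write PCB when Step b takes a node of smallest value.

In our instances, every branching has $f=1/2$ and integer gains. The arguments of $S$ are then simply the mean gains in the two directions.

**2.2. Counter Programs.** A counter program has finitely many counters, one of which is called $h$. The content of counter $a$ is an integer $\nu_a$, initially 0 or 1, with $\nu_h=0$ initially. A Boolean circuit, which is part of the description, maps the $n$ binary digits of a time $t\in\{0,\dots,2^n-1\}$ to an instruction

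$$
I_t=(a,w,Y,\tau).
$$

Here, $a\ne h$ is the *tested counter*, $w$ is the *target counter* (possibly $w=a$), and $Y\in\{-1,0,1\}$. The *due date* $\tau$ satisfies $t\le\tau<2^n$, and $\tau=t$ if $w=h$.

At time $t$, two things happen, in this order.

(i) The test of $I_t$ is made. It *succeeds* if $\nu_a>0$.

(ii) All the instructions with due date $t$ come due. Each one whose test succeeded adds its $Y$ to its target.

The program *stops* at the first time $t^*$ at which an instruction with target $h$ comes due while $\nu_h>0$. We consider only programs that stop.

An instruction with $\tau=t$ is written $(a,w,Y)$. A program is *undelayed* if all its instructions have this form. An instruction may also carry a symbol, computed by the same circuit. The *output* of the program is the sequence of symbols carried by the instructions $I_t$, $t\le t^*$, whose tests succeed.

## 3. Reformulations

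**3.1. From Turing Machines to Counter Programs.** Let $\mathcal M$ be a deterministic machine with one semi-infinite tape. It prints an output symbol whenever it enters certain designated states. The initial and halting states are distinct and do not print. We assume that $\mathcal M$ halts on every input $\omega$ after $T\le2^{\mathrm{poly}(|\omega|)}$ steps.

**Proposition 3.1.** If $\mathcal M$ uses polynomial space, one can construct from $\omega$, in polynomial time, an undelayed counter program with the same output and with $T-1\le t^*\le \mathrm{poly}(|\omega|)\,T$.

**Proof.** Take a polynomial-size circuit of OR and NOT gates that maps a configuration to the next one. Include a gate indicating that the new state is the halting state and, for each symbol, a gate indicating that the new state prints it.

Use one counter for each input and each gate, and a counter $o$ which always contains 1. Contents lie in $\{0,1,2\}$, and a positive content means true. The input counters start with the initial configuration.

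Two instructions $(w,w,-1)$ clear $w$. After that, the pair $(a,w,1),(a',w,1)$ computes $a\vee a'$ in $w$, and the pair $(o,w,1),(a,w,-1)$ computes $\neg a$. Form the following list of instructions:

(i) evaluate the gates in order, then copy the new configuration to the inputs;

(ii) for each printing gate $a$, execute $(a,a,0)$, carrying the corresponding symbol;

(iii) for the halting gate $a$, execute $(a,h,1)$ twice.

Let $K$ be the length of the list, and repeat it periodically. Each pass simulates one step. In pass $T$, the first instruction of (iii) makes $\nu_h=1$, and the second one stops the program. Thus $t^*=KT-1$, and a polynomial $n$ suffices. □

Delays remove the restriction on space.

**Proposition 3.2.** For any $\mathcal M$ as above, one can construct from $\omega$, in polynomial time, a program with two counters $a$ and $h$, with the same output and with $T\le t^*\le \mathrm{poly}(|\omega|)\,T^2$.

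**Proof.** We use the standard computation table (Ref. 14). Row $i$ consists of the first $|\omega|+i+1$ cells after $i$ steps. Each cell is computed from at most three cells of the previous row by a fixed number of NOR gates. A gate without inputs is true, and row 0 is built from such constants.

Give each cell a halting gate, true if the head is there in the halting state, and similarly a printing gate for each symbol. Number the gates row by row and cell by cell, in topological order. Each gate has at most a constant number $\phi$ of successors. These successors and the kind of the gate are computable in polynomial time from $\omega$ and the number of the gate. The first true halting gate has a number between $T$ and $O((|\omega|+T)^2)$.

Start with $\nu_a=1$. Give each gate $q$, in order, a block of $2\phi+4$ consecutive times, filled as follows:

(i) the instruction $(a,a,0)$;

(ii) for each successor $q'$, the instructions $(a,a,-1,\tau')$ and $(a,a,1,\tau'')$, where $\tau'$ and $\tau''$ are the first and last times of the block of $q'$;

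(iii) the instruction $(a,h,1)$ twice, if $q$ is a halting gate;

(iv) at the last time, the instruction $(a,a,0)$, carrying the symbol of $q$ if $q$ is a printing gate.

Unused places are filled with $(a,a,0)$.

We claim that each block begins with $\nu_a=1$, and that all its tests after the first succeed if $q$ is true and fail if $q$ is false. Assume this for the earlier blocks. After the first time of the block, $\nu_a$ equals 1 minus the number of true inputs of $q$. It is thus positive exactly when $q$ is true. It does not change again until the last test of the block has been made, and it then returns to 1. This proves the claim.

The program therefore prints the output of $\mathcal M$, and stops in the block of the first true halting gate. Choose a polynomial $n$ such that $2^n-1$ exceeds the a priori bound on $t^*$, and replace any larger due date by $2^n-1$. □

**3.2. From Counter Programs to MIP.** We assemble an instance from *pieces*. A piece is a nonempty polytope $\{y:F_ry\le f_r\}$, contained in a unit cube, with an affine cost $c_r^ty+c_r^0$. The first $n_u$ coordinates of $y$ form its $u$-part. The pieces are combined by the disjunctive formulation of Balas (Ref. 15):

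$$
\begin{aligned}
\min\quad&\sum_r\,(c_r^ty^r+c_r^0\lambda_r),\\
\text{s.t.}\quad&F_ry^r\le\lambda_rf_r,\quad \lambda_r\ge0,\quad \sum_r\lambda_r=1,\\
&u_j=\sum_ry_j^r,\quad u_j\in\{0,1\},\qquad j=1,\dots,n_u.
\end{aligned}
$$

A point *agrees* with a node if it satisfies the fixings of that node.

**Lemma 3.1.** The value of a node is the least cost of a point of a piece that agrees with it. If all such cheapest points have the same $u$-part, this is the $u$-part of the solution of the node.

**Proof.** Feasible solutions of the relaxation are convex combinations of points of the pieces, and the cost is the corresponding average. A combination has $u_j=0$ or $u_j=1$ only if all its points of positive weight do. □

Fix a counter program, and set

$$
\Lambda=4n+13,\qquad \Gamma=\Lambda2^n+8,\qquad H=(\eta+3)\Gamma .
$$

The 0–1 variables are the following:

- training variables $\rho_1,\dots,\rho_\eta$;
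- clock variables $\theta_1,\dots,\theta_n$;
- one variable for each counter, bearing the name of that counter;
- a benchmark variable $\beta$, a delay variable $\delta$, a closing variable $\kappa$, and a stop variable $\sigma$.

List the clock variables, the counters, $\beta$, $\delta$, and $\sigma$ as $v_1,\dots,v_m$, and put $v_{m+1}=\kappa$. Set $g_h=g_\sigma=3$, and $g_v=6$ for the other $v$ among $v_1,\dots,v_m$.

There are four kinds of pieces. Coordinates of $u$ which are not mentioned equal 0.

*Final piece.* This is the whole cube $[0,1]^{n_u}$, with cost $H+\sum_ju_j$.

*Training points.* For $1\le i\le\eta$ and $1\le j\le m$, let $\gamma_{ij}=g_{v_j}$, with one exception. If $i=1$ and $v_j$ is a counter $a$, let $\gamma_{1j}=g_a+1-2\nu_a$, where $\nu_a$ is the initial content. Thus $3\le\gamma_{ij}\le7$.

Put $\ell_i=8(m+1)(i-\eta-1)$. Round $i$ consists of the following single points, all with $\rho_1=\dots=\rho_{i-1}=1$.

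| Point | Other coordinates | Cost |
|---|---|---|
| $R_i$ | $\rho_i=1/2$ | $\ell_i$ |
| $D_{ij}$, $j\le m+1$ | $v_j=1/2$ | $\ell_i+1+\sum_{l<j}\gamma_{il}$ |
| $U_{ij}$, $j\le m$ | $v_j=1,\ \kappa=1/2$ | same as $D_{i,j+1}$ |

The costs of round $i$ lie in $[\ell_i,\ell_{i+1})$, where $\ell_{\eta+1}=0$.

*Clock pieces.* For $0\le i<n$, the piece $C_i$ is given by $\rho=(1,\dots,1)$, $\sigma=1/2$, $\theta_1,\dots,\theta_i\in[0,1]$, and $\theta_{i+1}=1/2$. Its cost is

$$
\Lambda\sum_{j\le i}2^{n-j}\theta_j+4i .
$$

*Instruction pieces.* These eight pieces have $\rho=(1,\dots,1)$, $\sigma=1/2$, and $\theta\in[0,1]^n$. Their cost is $\Lambda\sum_j2^{n-j}\theta_j+4n$, plus a nonnegative surcharge.

Suppose that $\theta$ consists of the binary digits of $t$. Let $I_t=(a,w,Y,\tau)$ and $\Delta=\Lambda(\tau-t)+12$. Each piece then reduces to the point given below, where $j\in\{0,1\}$.

| Point | Other coordinates | Surcharge |
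|---|---|---|
| $P_1$ | $a=\beta=1/2$ | $0$ |
| $P_2$ | $\delta=1/2$ | $6$ |
| $P_3$ | $a=\beta=1,\ \kappa=1/2$ | $6$ |
| $P_4$ | $w=1/2$ | $\Delta$ |
| $P_5^j$ | $\beta=1,\ w=j,\ \kappa=1/2$ | $\Delta+g_w$ |
| $P_6^j$ | $a=1,\ w=j,\ \kappa=1/2$ | $\Delta+g_w-2Y$ |

If $w=a$, the entry $a=1$ is dropped from $P_6^j$, and $P_5^j$ is replaced by a copy of $P_6^j$.

To realize such a piece, take a circuit with inputs $\theta$. It computes the binary digits of the surcharge and, for each counter and for $\beta,\delta,\kappa$, two bits whose average is the required coordinate. Replace each gate by its usual linear description. This is $y=1-y_1$ for NOT, and

$$
0\le y,\qquad y\le y_1,\qquad y\le y_2,\qquad y\ge y_1+y_2-1
$$

for AND. For binary $\theta$, these constraints force the correct values. For fractional $\theta$, we need only that the surcharge is nonnegative. The whole instance is built in polynomial time.

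**3.3. Behavior of the Algorithm.** A node is *final* if only the final piece agrees with it. Its solution is then integral, and its value is at least $H$. Every other node met below has a fractional solution and a value less than $\Gamma$. Hence $z_{\rm opt}\ge H$ at all times, and a selected node is split exactly when it is not final.

**Lemma 3.2.** Both PCD and PCB begin with $\eta(2m+2)$ branchings, at nodes having a single fractional variable. After these, the only open node which is not final is the one that fixes $\rho=(1,\dots,1)$ and nothing else. Each $v_j$, $j\le m$, has had the gains $\gamma_{1j},\dots,\gamma_{\eta j}$ in each direction. The variable $\kappa$ has had at least $\eta$ gains in each direction, all larger than $H$.

**Proof.** The node $\rho_1=\dots=\rho_{i-1}=1$ has solution $R_i$, and is split on $\rho_i$. Apart from the final piece, only the points $D_{ij}$ and $U_{ij}$ of round $i$ agree with the child $\rho_i=0$.

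If, in addition, $v_1,\dots,v_{j-1}$ are fixed at 0, the solution is $D_{ij}$. For $j\le m$, the children of this node have solutions $D_{i,j+1}$ and $U_{ij}$, so both gains equal $\gamma_{ij}$. The nodes with solutions $U_{ij}$ and $D_{i,m+1}$ are split on $\kappa$, and their children are final.

Each round thus has $2m+2$ branchings. They all precede the selection of the node $\rho=(1,\dots,1)$: in PCD by the order of the children, and in PCB because they occur at negative values. □

In particular, the initialization rule is never called.

A *clock node* of depth $i\le n$ fixes $\rho=(1,\dots,1)$ and $\theta_1,\dots,\theta_i$. Its *date* is $t=\sum_{j\le i}2^{n-j}\theta_j$. If $i=n$, we call it *test node* $t$.

**Lemma 3.3.** A clock node of depth $i$ and date $t$ has value $\Lambda t+4i$. If $i<n$, its fractional variables are $\theta_{i+1}$ and $\sigma$. Below test node $t$, the solutions are as follows, with brackets referring to the case $w=a$.

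| Further fixings | Agreeing instruction points | Solution | Fractional, besides $\sigma$ |
|---|---|---|---|
| none | all | $P_1$ | $a,\beta$ |
| $a=1$, or $\beta=1$ | $P_3$ and some of the $P_5^j,P_6^j$ | $P_3$ | $\kappa$ |
| $a=0$ | $P_2,P_4,P_5^0,P_5^1$ [$P_2,P_6^0$] | $P_2$ | $\delta$ |
| $\beta=0$ | $P_2,P_4,P_6^0,P_6^1$ | $P_2$ | $\delta$ |
| $a=\delta=0$ | $P_4,P_5^0,P_5^1$ [$P_6^0$] | $P_4$ [$P_6^0$] | $w$ [$\kappa$] |
| $\beta=\delta=0$ | $P_4,P_6^0,P_6^1$ | $P_4$ | $w$ |
| $a=\delta=0$, $w=j$, if $w\neq a$ | $P_5^j$ | $P_5^j$ | $\kappa$ |
| $\beta=\delta=0$, $w=j$ | $P_6^j$ | $P_6^j$ | $\kappa$ |

Every child obtained by branching on $\kappa$ or $\sigma$, or by fixing $\delta=1$, is final.

**Proof.** No training point agrees with a clock node, and neither does $C_j$ for $j<i$. If $i<n$, exactly one point of $C_i$ agrees, and it costs $\Lambda t+4i$. Agreeing points of $C_j$, $j>i$, cost at least $\Lambda t+4j$. Those of the instruction pieces cost at least $\Lambda t+4n$. Lemma 3.1 gives the first assertions.

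At a test node, only the final piece and the eight listed points remain. The second column is read from their coordinates. The third follows from $\Delta\ge12$ and $g_w-2Y\ge1$.

Finally, all these points have $\sigma=1/2$ and $\delta\ne1$. In each row where $\kappa$ is fractional, all the agreeing instruction points have $\kappa=1/2$. □

Call a node with solution $P_4$ a *write node*. Its value is $\Lambda\tau+4n+12$. By Lemma 3.3, the gains after training are as follows:

- for a clock variable, between 4 and $\Gamma$;
- for $a$ or $\beta$ at a test node, 6 in both directions;
- for $w$ at a write node, $g_w$ in both directions below $a=0$, and $g_w-2Y$ in both directions below $\beta=0$;
- for $\delta$, at least 6;
- for $\kappa$ and $\sigma$, at least $H-\Gamma$.

Let $W_t$ be the node obtained from test node $t$ by fixing $\beta=0$.

**Proposition 3.3.** Apply PCB to the instance of any counter program, or PCD to the instance of an undelayed one. The number $N$ of generated nodes satisfies

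$$
t^*+1\ \le\ N\ \le\ 1+2\,[\,\eta(2m+2)+(n+6)(t^*+1)+n\,].
$$

The node $W_t$ is generated if and only if $t\le t^*$ and the test of $I_t$ succeeds. These nodes are generated in increasing order of $t$.

**Proof.** Consider first the period from the end of training until $\sigma$ is chosen. The mean gains of $\sigma$ are 3, and those of $\beta$ are 6. All the gains of the clock variables, of $\delta$, of $\kappa$, and of the counters other than $h$ are at least 4. Hence, $\sigma$ can be chosen only at a write node with target $h$. The only other real choice is between $a$ and $\beta$ at a test node.

In this period, test nodes and write nodes are selected in the order in which the program makes its tests and additions. For PCD, this holds because the subtree of test node $t$ is completed before test node $t+1$ is reached, and the program is undelayed. PCB selects nodes in nondecreasing order of value, since the value of a child is at least that of its parent. The claim then follows from

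$$
\Lambda t+4n<\Lambda t+4n+12<\Lambda(t+1).
$$

Additions due at the same time commute, and at most one of them has target $h$, so their order is immaterial. For both algorithms, clock nodes of date greater than $t$ are selected only after test node $t$ and the write nodes due at time $t$.

We show by induction that, for every counter $a$ and in each direction,

$$
\sum_{\text{past branchings on }a}(\text{gain}-g_a)=1-2\nu_a. \tag{1}
$$

This holds after training, by Lemma 3.2. By (1), the mean gains of $a$ are below $g_a$ if $\nu_a>0$, and above $g_a$ otherwise.

At test node $t$, the algorithm therefore chooses $\beta$ if the test succeeds, and $a$ if it fails. The gains are 6, so (1) is preserved in either case.

If $\beta$ was chosen, the branching on $w$ at the write node changes the left-hand side of (1) for $w$ by $-2Y$. This matches the addition of $Y$ to $\nu_w$. If $a$ was chosen, either there is no write node, or the gains there equal $g_w$ and nothing changes.

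An instruction with target $h$ always has a write node, since $a\neq h$. At that node, $h$ is preferred to $\sigma$ exactly when $\nu_h\le0$. Thus, $\sigma$ is first chosen at the write node of $I_{t^*}$.

From then on, $\sigma$ has in each direction $\eta$ gains equal to 3, and one or more gains of at least $H-\Gamma=(\eta+2)\Gamma$. Its mean gains thus exceed $\Gamma$. The gains of the clock variables, the counters, and $\beta$ never exceed $\Gamma$. Hence, every clock node of date greater than $t^*$, test nodes included, is split on $\sigma$ and has two final children. This proves the assertions on $W_t$, and the test nodes $0,\dots,t^*$ give the lower bound on $N$.

It remains to count the branchings after training. There are at most $n(t^*+1)$ at clock nodes of depth less than $n$ and date at most $t^*$. There are at most six in the subtree of each test node $t\le t^*$, since choosing $\sigma$ only truncates such a subtree. Finally, at most $n$ clock nodes of date greater than $t^*$ are generated, as each is a child of a different ancestor of test node $t^*$. Each branching generates two nodes. □

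**3.4. Example.** Let $n=2$ and $\eta=1$, so that $\Lambda=21$. Start with $\nu_a=1$, and take

$$
I_0=(a,a,-1,2),\quad I_1=(a,h,1),\quad I_2=(a,a,0),\quad I_3=(a,h,1).
$$

After training, the mean gains of $a,\beta,h,\sigma$ are $5,6,4,3$. The test nodes have values $8,29,50,71$.

At value 8, PCB chooses $\beta$. This produces a write node of value 62, which waits in the list. At value 29, it chooses $\beta$ again. At the resulting write node, of value 41, it branches on $h$ with gain 1, so the mean of $h$ falls to $5/2$.

At value 50, it still chooses $\beta$, which produces a second write node of value 62. The two nodes of value 62 give $a$ the gains 8 and 6, raising its mean to $19/3$. At value 71, the algorithm therefore chooses $a$. At the write node of value 83, it prefers $\sigma$ to $h$. Indeed, the program stops at $t^*=3$.

## 4. Embedded Algorithms

As in Ref. 1, a deterministic algorithm AL applied to an instance $A=A_0$ generates a sequence of subproblems $A_0,\dots,A_{N-1}$. We write $N=N_{\rm AL}(A)$.

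Call AL *admissible* if $N\le2^{\mathrm{poly}(|A|)}$ and the sequence can be printed in time polynomial in $|A|+N$. It is a *polynomial-space* algorithm if, moreover, this printing needs only polynomial working memory. PCB is admissible. PCD is a polynomial-space algorithm, since it needs only a stack and the sums and numbers of its records.

The definition of Ref. 1 requires sequences of equal length. Some relaxation is needed for our purpose, if only because Algorithm PC always generates an odd number of nodes.

**Definition 4.1.** Algorithm AL is *weakly embedded* in AL′, written $\mathrm{AL}\preceq\mathrm{AL}'$, if there are a polynomial-time mapping $B(\cdot)$ and a polynomial $p$ such that $N=N_{\rm AL}(A)$ and $N'=N_{\rm AL'}(B(A))$ satisfy, for every $A$,

$$
N'\le p(|A|+N),\qquad N\le p(|A|+N').
$$

Algorithm AL′ *simulates* AL if, in addition, there is a polynomial-time decoding function $\pi$ with the following property. If $B_0,B_1,\dots$ are generated by AL′ on $B(A)$, then the concatenation of the strings $\pi(A,B_0),\pi(A,B_1),\dots$ is the list $A_0,\dots,A_{N-1}$.

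The relation $\preceq$ is a preorder. It is implied by any embedding in the sense of Ref. 1 whose mapping is computable in polynomial time. Our positive results give simulations, and our negative results exclude even weak embeddings.

**4.1. Embedding in PCB and PCD.**

**Theorem 4.1.** PCB simulates every admissible algorithm, and is thus a greatest element for $\preceq$ among admissible algorithms. Likewise, PCD simulates every polynomial-space algorithm.

**Proof.** Let $\mathcal M$ be a one-tape machine that prints the sequence generated by AL on $A$. Its running time satisfies $N\le T\le\mathrm{poly}(|A|+N)$. Let $B(A)$ be given by Propositions 3.2 and 3.3 for PCB, or by Propositions 3.1 and 3.3 for PCD. In both cases,

$$
T\le N'\le\mathrm{poly}(|A|)\,T^2. \tag{2}
$$

Let $\pi$ map $W_t$ to the symbol carried by $I_t$, if there is one, and every other subproblem to the empty string. By Proposition 3.3, the concatenation is the output of $\mathcal M$. □

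**4.2. Comparison with AL(BLP) and AL(MIP).** We take these two algorithms as stated in Section 4 of Ref. 1, with any of the branching rules listed there. We make explicit two conventions. Optimal tableaux and ties are determined in polynomial time from the current subproblem. The logical relations of AL(BLP) belong to the current subproblem, and are restored on backtracking.

Regard each visit of Step b of either algorithm as a node. Its children come from branching or from a conditional test, and each child fixes at least one more Boolean variable. The search is depth-first, so both are polynomial-space algorithms. Theorem 4.1 above and the main theorem of Ref. 1 give

$$
\mathrm{AL(MIP)}\preceq\mathrm{AL(BLP)}\preceq\mathrm{PCD}\preceq\mathrm{PCB}.
$$

To see that the last two relations are unlikely to be reversible, we use a theorem of Stockmeyer (Ref. 16) in its relativized form. If a set of strings is decidable in polynomial time with an NP oracle, then the number of its members of a given length can be approximated within a factor of 2 in polynomial time with a $\Sigma_3^p$ oracle.

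**Proposition 4.1.** For AL(MIP) and AL(BLP), the number of generated subproblems can be approximated within a factor of 2 in polynomial time with a $\Sigma_3^p$ oracle.

**Proof.** Given a node and the incumbent value on entering it, the ordered list of its children is computable in polynomial time. We show that the incumbent value can be recovered with an NP oracle.

For a node $v$, let $\mathrm{opt}(v)$ be the best value of a feasible solution of the initial instance that satisfies the equalities imposed at $v$. These are the fixings of the $u_i$ in AL(MIP). In AL(BLP), they are the second-level constraints declared tight by setting $\alpha_i=1$. We claim that, when the subtree of $v$ is completed, the incumbent value is the better of $\mathrm{opt}(v)$ and its value on entering $v$.

Solutions found in that subtree satisfy the equalities of $v$. Conversely, the validity of the tests ensures that no better solution of the subproblem $v$ is lost. For AL(BLP), we must also consider solutions that are tight in a constraint with $\alpha_i=0$. Take the first such fixing on the path to $v$. It was made either after the branch $\alpha_i=1$ had been completed, or after a penalty had shown that this branch cannot improve the incumbent. By induction on the order of completion, such a solution is no better than the incumbent. This proves the claim.

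The number $\mathrm{opt}(v)$ is the value of a mixed 0–1 or linear bilevel program. It has polynomial length, and the threshold problem belongs to NP (see Ref. 17 for the bilevel case). It is therefore computable with an NP oracle.

Now, describe a potential node by its sequence of child indices, padded to a fixed polynomial length. Follow this sequence from the root. At each level, update the incumbent value with $\mathrm{opt}(v)$ for the earlier siblings $v$, and compute the next list of children. This decides, in polynomial time with an NP oracle, whether the node is generated. Stockmeyer's theorem completes the proof. □

**Lemma 4.1.** For every language $L\in\mathrm{EXP}$, there are a polynomial $q=q(|\omega|)\ge|\omega|$ and a polynomial-time mapping $\omega\mapsto A$ such that $N=N_{\rm PCB}(A)$ satisfies

$$
\log_2N=O(q),\ \text{ if }\omega\notin L,\qquad\qquad \log_2N\ge q^2,\ \text{ if }\omega\in L .
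$$

The same holds for PCD when $L\in\mathrm{PSPACE}$.

**Proof.** Let $\mathcal M$ decide $L$ in $O(2^q)$ steps and, if $\omega\in L$, count up to $2^{q^2}$ before halting. Counting needs only polynomial space. The bounds (2), with $\omega$ as the input, give the result. □

**Theorem 4.2.** With the conventions above:

(i) If PCD is weakly embedded in AL(BLP) or AL(MIP), then PSPACE equals the polynomial hierarchy.

(ii) If PCB is weakly embedded in a polynomial-space algorithm, such as PCD or AL(BLP), then EXP = PSPACE.

**Proof.** Compose the mapping of Lemma 4.1 with the weak embedding. The logarithm of the number of subproblems of the host algorithm is $O(q)$ if $\omega\notin L$, and $\Omega(q^2)$ if $\omega\in L$. For long inputs, a factor-2 approximation of this number thus decides $L$. In (i), Proposition 4.1 supplies the approximation. In (ii), the subproblems can be counted in polynomial space. □

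**4.3. Estimation of the Tree Size.** The following result needs no complexity assumption.

**Theorem 4.3.** Let $N$ denote the number of nodes generated on an instance $A$ of MIP.

(i) Deciding whether $N\ge K$, for $K$ given in binary, is EXP-complete for PCB and PSPACE-complete for PCD.

(ii) For PCB, there is $\epsilon>0$ such that no deterministic polynomial-time algorithm approximates $\log N$ within a factor $|A|^\epsilon$.

(iii) For PCB, there is $\epsilon>0$ such that no deterministic algorithm computes a number between $N^{1-\epsilon}$ and $N^{1+\epsilon}$ in time $N^\epsilon\,\mathrm{poly}(|A|)$.

**Proof.** (i) Membership follows by running the algorithm. Hardness follows from Lemma 4.1 with $K=2^{q^2}$, finitely many short inputs being treated separately.

(ii) By the time hierarchy theorem (Ref. 14), there is $L\in\mathrm{EXP}\setminus\mathrm P$. In Lemma 4.1, we have $|A|\le|\omega|^c$ for some constant $c$ and all long inputs. With $\epsilon=1/(3c)$, the approximation factor is at most $q^{1/3}$. The estimate is then $O(q^{4/3})$ if $\omega\notin L$, and at least $q^{5/3}$ if $\omega\in L$. This would place $L$ in P.

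(iii) Write $k=|\omega|$. By the same theorem, there are a constant $c\ge1$ and a language $L$ which is decidable on one tape in $O(2^{ck})$ steps, but is not decidable in time $O(2^k)$. Let $\mathcal M$ decide $L$ and, if $\omega\in L$, count up to $2^{3ck}$. By (2),

$$
N\le\mathrm{poly}(k)\,2^{2ck},\ \text{ if }\omega\notin L,\qquad 2^{3ck}\le N\le\mathrm{poly}(k)\,2^{6ck},\ \text{ if }\omega\in L .
$$

With $\epsilon=1/(12c)$, we have $2(1+\epsilon)<3(1-\epsilon)$, so the estimate separates the two cases for large $k$. It is obtained in time $\mathrm{poly}(k)\,2^{k/2}$, a contradiction. □

## 5. Discussion

Embedding was introduced in Ref. 1 as a guide to the relative difficulty of problems. Our results show that, in its weak form, it depends strongly on what the algorithms remember. AL(MIP) and AL(BLP) pass only an incumbent value from one branch to the next, and their tree sizes can be approximated within the polynomial hierarchy. With pseudocosts, approximation becomes PSPACE-hard. With best-bound search as well, it becomes EXP-hard. Yet AL(MIP), PCD, and PCB all solve the same problem.

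The instances used here are trivial as optimization problems. Their optimum is $u=0$, with value $H$, and a single branching on $\sigma$ after training would finish the search. The algorithm needs the whole simulated computation to discover that this is the variable to branch on.

Theorem 4.3 also limits the estimators that observe the beginning of a run, such as those of Ref. 11. For PCB, a deterministic estimator which is accurate on all instances must, in the worst case, do work comparable to a fixed power of the final tree size. This is a worst-case statement, compatible with the good empirical results reported there. For randomized polynomial-time estimators, Lemma 4.1 gives only a conditional obstacle, namely $\mathrm{EXP}\ne\mathrm{BPP}$.

We have not treated solvers that add cuts, presolve, or postpone the solution of the children, since these features may alter the run on our instances. It would be of interest to know which of them preserve universality.
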